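# Convex silences: the binned responses that cascade point-process models can approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-likelihood of a cascade point-process model is concave when its nonlinearity is convex and log-concave, but the firing rate is then a monotonic function of one linear projection. We ask what this excludes when spikes are counted in bins of fixed width. We consider finite trials that open with a fixed, unscored cue, and place no bound on the size or temporal detail of the filters. On a finite stimulus set, a response distribution can then be approximated if and only if it is a mixture of deterministic causal responses in which, after any given past, the stimuli that keep the cell silent form a convex set. The same test, applied to finite subsets, characterizes uniform approximation of continuous response distributions on a compact convex stimulus set. One stimulus filter and a purely inhibitory post-spike filter suffice. In this setting, energy models can be approximated, binary stimuli impose no constraint beyond causality, and for flashed stimuli only the first spike is constrained. Strongly band-pass intensity tuning is excluded. The approximating models rely on spike timing finer than a bin.

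## 1. Introduction

An encoding model assigns a distribution of spike trains to each stimulus, and choosing one usually means trading flexibility against ease of fitting. Paninski (2004) showed that a cascade model with linear stimulus and spike-history terms has a concave log-likelihood whenever its nonlinearity is convex and log-concave. The resulting generalized linear model (GLM) is now a standard tool (Truccolo *et al* 2005, Pillow *et al* 2008).

The same paper observed that the condition forces the rate to be monotonic and effectively one-dimensional. It noted that spike history can restore saturation, and concluded that nonmonotonic nonlinearities and energy models require a redefinition of the input. Later models accordingly add quadratic terms (Rajan *et al* 2013). This argument concerns the conditional intensity, however, whereas responses are commonly recorded as counts in bins. Which distributions of counts are really beyond the reach of the model?

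The closest work we know is that of Weber and Pillow (2017), who showed numerically that GLMs reproduce a long list of spiking behaviors. Universal representation results are available for *networks* of spiking neurons (e.g. Neuman *et al* 2024, Hundrieser *et al* 2025). It is also known that precise timing gives a single spiking neuron considerable power (Maass 1997), and that one unit with memory or delayed feedback can behave like a network unfolded in time (Cosnard *et al* 1992, Appeltant *et al* 2011, Stelzer *et al* 2021). We borrow this last idea. It does not answer our question, because a cell whose every spike is counted cannot spend extra spikes on intermediate computations. We know of no earlier characterization of the response distributions that a GLM can approximate.

Here we give one, for cued trials of finite length with unrestricted filters. The only obstruction is a convexity property of the cell's silences. The reason is that a single spike, through its position within a bin, can record the stimulus to any desired accuracy, while a silence records only that the stimulus lay in an intersection of half-spaces. We state the condition, work out its consequences for several familiar models, construct the approximating cell, and extend the result to coupled populations.

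## 2. The model and its binned responses

We measure time in bins, bin $i$ being $[i,i+1)$. A trial runs from time $0$ to time $n+1$, and during bin $i$ the stimulus $x(t)$ equals a frame $x_i\in\mathbb R^d$. The frame $x_0\ne0$ is a cue, identical on all trials. The *movie* $x=(x_1,\dots,x_n)$ belongs to a compact set $X$. Frames may repeat, so the bins may be short compared with the time scale of the stimulus.

The cell has no spikes before time $0$, and fires with conditional intensity

$$
\lambda(t)=f\Big(b+\int_0^t k(s)\cdot x(t-s)\,\mathrm ds+\sum_{t_j<t}h(t-t_j)\Big). \tag{1}
$$

The parameters are a constant offset $b$ and bounded measurable filters $k$ and $h$. We require only that the number of spikes be almost surely finite, which is automatic if $h\le0$. The nonlinearity $f$ is fixed, continuous and nondecreasing, with $f(-\infty)=0$ and $f(+\infty)=\infty$. Every nonconstant increasing nonlinearity allowed by Paninski's condition has these properties.

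The *response* is the vector $y=(y_1,\dots,y_n)$ of spike counts in bins $1,\dots,n$. Spikes fired during the cue are not scored. An *encoder* is any family $P=(P_x)_{x\in X}$ of distributions of $y$, and the distance between two encoders is

$$
\sup_{x\in X}\|P_x-P'_x\|_{\rm TV}.
$$

We call an encoder *attainable* if it is a limit, in this distance, of encoders of the form (1).

## 3. The silence condition

Write $x_{\le i}=(x_1,\dots,x_i)$. For a finite set $W$ of movies, let $W_i$ be the set of their prefixes of length $i$, with $W_0=\{\varnothing\}$. A *code* on $W$ assigns a count $c(p)\in\{0,1,2,\dots\}$ to each nonempty prefix $p$. Its response to $x$ is

$$
y^c(x)=\big(c(x_{\le1}),\dots,c(x_{\le n})\big).
$$

A code is thus a deterministic causal encoder. We say that $p$ *fires* if $c(p)>0$.

For $p\in W_j$ and $i>j$, the continuations of $p$ that keep the cell silent through bin $i$ form the set

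$$
Z(p,i)=\{q\in W_i:\ q_{\le j}=p,\ \ c(q_{\le l})=0\text{ for }j<l\le i\}.
$$

The code has *convex silences* if $W_i\cap\operatorname{conv}Z(p,i)=Z(p,i)$ for all such $p$ and $i$.

**Condition.** *For every finite $W\subseteq X$ there is a random code $c$ on $W$, with convex silences, such that $y^c(x)$ has distribution $P_x$ for each $x\in W$.*

Restricting a code to a subset preserves convex silences, so for finite $X$ it is enough to check $W=X$.

**Theorem 1.** *Suppose either that $X$ is finite, or that $X$ is compact and convex and $x\mapsto P_x$ is continuous in total variation. Then $P$ is attainable if and only if it satisfies the condition. When it does, the approximating models may be chosen with smooth $k$ and smooth $h\le0$.*

In particular, the attainable encoders in this setting do not depend on $f$, and excitatory feedback adds none.

Necessity holds for a much wider class of cells. Recall that a function is *quasiconvex* if its sublevel sets are convex, and *quasiconcave* if its superlevel sets are.

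**Proposition 1.** *Consider a nonexplosive cell whose conditional intensity, at each time in bin $i$ and for each spike history, is a quasiconvex function of $x_{\le i}$. Its encoder satisfies the condition. Moreover, the condition is preserved under limits and under superposition of independent cells.*

**Proof.** We use the Poisson construction of point processes (Brémaud and Massoulié 1996). Scatter points $(t,z)$ at unit density in $[0,n+1)\times(0,\infty)$, and let a point produce a spike when $z<\lambda(t)$. Using the same points for all movies in $W$ defines a random code with the correct marginals.

Movies that begin with $p\in W_j$ produce identical spikes before time $j+1$. Such a movie is silent in bins $j+1,\dots,i$ exactly when $\lambda(t)\le z$ at every point $(t,z)$ in those bins, with $\lambda$ computed from that common history. Each of these inequalities defines a convex set of movies, and so does their intersection.

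For limits, note that a code on $W$ is determined by its finitely many responses. If the distribution of each response converges, the distributions of the codes are tight on a countable discrete set. Any subsequential limit is the required random code.

Finally, the silent sets of a sum of two codes are the intersections of their silent sets. □

The intensity (1) is a monotonic function of an affine function of the movie, so proposition 1 gives the necessity in theorem 1. A related convexity, of the noise paths that stay below threshold, underlies the integrate-and-fire likelihood of Paninski *et al* (2004). Sufficiency is proved in section 5.

## 4. Examples

### 4.1. Energy models

Consider a Poisson cell with rate

$$
g\Big(\sum_a (k_a*x)(t)^2\Big),
$$

with any finite number of bounded causal filters $k_a$ and any continuous nondecreasing $g\ge0$. This rate is quasiconvex in the movie, and the encoder is continuous. By proposition 1 and theorem 1, the encoder is attainable on every finite or compact convex $X$. A complex cell, with or without saturation, is therefore a limit of single-filter models with concave log-likelihood and no quadratic inputs.

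### 4.2. White noise

Call an encoder *causal* if the distribution of $(y_1,\dots,y_i)$ depends only on $x_{\le i}$.

**Corollary 1.** *If $X$ is finite and none of the frames occurring in its movies lies in the convex hull of the others, then every causal encoder is attainable.*

**Proof.** No prefix lies in the convex hull of the other prefixes, so every code has convex silences. Any causal encoder is a mixture of codes: working through the prefixes in order of length, draw $c(p)$ from its conditional distribution given the counts already drawn along $p$. □

This covers the set of all binary movies, and any finite set of frames of equal Euclidean norm. It also covers a typical sample of $N$ independent standard Gaussian frames when $d$ is large. Two such frames satisfy $z\cdot z'\ge|z|^2$ with probability at most $E\,\mathrm e^{-|z|^2/2}=2^{-d/2}$, so the hypothesis fails with probability at most $N^22^{-d/2}$.

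### 4.3. Flashed stimuli

Now let $X$ consist of the movies $(z,0,\dots,0)$, for $z$ in a finite set. (Held stimuli $(z,\dots,z)$ behave identically.) Let $T$ be the first scored bin containing a spike, with $T=n+1$ if there is none, and put $F(z,i)=P_z(T\le i)$.

**Corollary 2.** *For flashed stimuli, $P$ is attainable if and only if there is a random quasiconcave function $\tau$ such that $\tau(z)$ has the distribution of $T$ under $P_z$, for each $z$. If the stimuli lie on a line, this holds if and only if*

$$
F=F^++F^-,
$$

*where $F^\pm$ are nonnegative and nondecreasing in $i$, $F^+$ is nondecreasing in $z$, and $F^-$ is nonincreasing in $z$.*

**Proof.** When $p\neq\varnothing$, the set $Z(p,i)$ has at most one element. Only the nested sets $Z(\varnothing,i)=\{z:T(z)>i\}$ are therefore constrained, and their convex hulls are the superlevel sets of a quasiconcave $\tau$. Conversely, given $\tau$, draw the response to each $z$ from $P_z$ conditioned on $T=\tau(z)$.

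On a line, let $z^*$ be the leftmost stimulus maximizing $\tau$. Then $\tau$ is nondecreasing up to $z^*$ and nonincreasing after it, so we may take

$$
F^-(z,i)=\Pr(\tau(z)\le i,\ z\le z^*),\qquad F^+(z,i)=\Pr(\tau(z)\le i,\ z>z^*).
$$

Conversely, let $U$ be uniform on $[0,1]$, and let the stimuli that are silent through bin $i$ be those with $F^-(z,i)\le U\le1-F^+(z,i)$. These sets are intervals, shrink as $i$ grows, and contain $z$ with probability $1-F(z,i)$. □

Thus the distribution of the first-spike latency must split into an ON part and an OFF part, and nothing else is required. In particular, whenever $z$ lies between $z_-$ and $z_+$,

$$
F(z,i)\le F(z_-,i)+F(z_+,i). \tag{2}
$$

On these three stimuli, a cell that always responds to $z$ and never to $z_\pm$ is at distance exactly $1/3$ from the attainable encoders. Inequality (2) gives the lower bound. Equality is achieved by responding, with equal probabilities, to no stimulus, to $\{z_-,z\}$, or to $\{z,z_+\}$.

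### 4.4. Which nonlinearities can be recovered?

We can now say which memoryless Poisson cells the model can imitate. Keep the finite set of flashed stimuli, and suppose that the target counts are independent Poisson variables with mean $\Delta R(z)$. Here $R\geq0$ is the tuning curve and $\Delta$ is the physical width of a bin.

**Corollary 3.** *This encoder is attainable for every $\Delta>0$ if and only if $R$ is a finite sum of nonnegative quasiconvex functions. On a line, this means that $R$ is the sum of a nonnegative nondecreasing function and a nonnegative nonincreasing function.*

**Proof.** Such a sum is the rate of a superposition of cells covered by proposition 1. Conversely, the condition in bin 1 shows that $(1-\mathrm e^{-\Delta R})/\Delta$ is a nonnegative combination of indicators of complements of convex sets. These indicators are quasiconvex. On a finite stimulus set they generate a finitely generated, hence closed, cone, which therefore contains the limit $R$ as $\Delta\to0$. On a line, the complement of an interval splits into a left part and a right part. □

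So monotonicity is not the dividing line. Every U-shaped tuning curve is allowed, while a single peak is allowed precisely when its height is at most the sum of the rates at the two ends of the range. For example, the suppressive nonlinearity $R(z)=1/(1+z^2)$ is excluded for short bins once the stimuli include $0$ and $\pm z_0$ with $z_0>1$. Both excitatory and suppressive quadratic components occur in visual cortex (Rust *et al* 2005); of the two, it is suppression that can put a cell out of reach.

## 5. Construction of the approximating cell

We first show that (1) can execute a simple kind of threshold circuit. We then build circuits that fire exactly the spikes prescribed by a code.

### 5.1. Circuits within a bin

A *circuit* is a finite list of *slots*. Slot $v$ has a bin $i_v\in\{1,\dots,n\}$, nondecreasing along the list, an affine function $\ell_v$ of $x_{\le i_v}$, and a set of later slots that it *vetoes*.

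A *run* on $x$ visits the slots in order. A slot vetoed by one that has fired stays silent. Any other slot fires if $\ell_v(x)>1$, stays silent if $\ell_v(x)<-1$, and may do either otherwise. The circuit *outputs* $y$ on $x$ if every run on $x$ has $y_i$ firings in each bin $i$.

**Lemma 1.** *Let $\Gamma$ be a random circuit with finitely many possible values, and let $\epsilon>0$. There is a model (1), with smooth $k$ and smooth $h\le0$, whose response to any $x\in X$ can be coupled with $\Gamma$ so that, with probability at least $1-\epsilon$, it equals the firing counts of a run of $\Gamma$ on $x$.*

**Proof.** Let $\Gamma$ take the values $\Gamma_1,\dots,\Gamma_J$ with positive probabilities $\pi_1,\dots,\pi_J$. Add $J$ *selector* slots in bin 0, where selector $r$ vetoes the later selectors and all slots of the circuits other than $\Gamma_r$. List all $M$ slots by bin, preserving the order within each circuit.

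*Timing.* Choose phases $0<\phi_1<\dots<\phi_M<1$ whose positive differences are all distinct. Slot $v$ will occupy the window $[s_v,s_v+\delta]$, where $s_v=i_v+\phi_v$. Take $\delta$ so small that the intervals $[\phi_v,\phi_v+\delta]$ are disjoint and lie in $(0,1)$, and that $[0,\delta]$ and the lag intervals

$$
I_{v'v}=[s_v-s_{v'}-\delta,\ s_v-s_{v'}+\delta],\qquad v'<v,
$$

are pairwise disjoint.

Fix a large gain $G$. In the window of an ordinary slot we want the drive (offset plus filtered stimulus) to equal $e_v(x)=G\ell_v(x)$. For selector $r<J$ we want the constant $e_r$ solving

$$
1-\mathrm e^{-\delta f(e_r)}=\frac{\pi_r}{\pi_r+\dots+\pi_J},
$$

and for the last selector we want $e_J=G$.

*Stimulus filter.* The drive is $b+\sum_i\kappa(t-i)\cdot x_i$, where $\kappa(t)=\int_{t-1}^tk$ and $k=0$ at negative times. Every smooth $\kappa$ vanishing for $t\le0$ arises in this way, from $k(t)=\sum_{j\ge0}\kappa'(t-j)$.

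Take smooth functions $0\le\chi_v\le1$, with disjoint supports in $(0,1)$, such that $\chi_v=1$ on $[\phi_v,\phi_v+\delta]$. For $0\le j\le n$ and $0\le\phi<1$, put $\kappa(j+\phi)=\sum_v\chi_v(\phi)a_{vj}$ with $a_{vj}\in\mathbb R^d$. The drive at time $j+\phi$ is then

$$
b+\sum_v\chi_v(\phi)\,u_{vj}(x),\qquad u_{vj}(x)=\sum_{i=0}^j a_{v,j-i}\cdot x_i .
$$

We choose the parameters in four steps.

1. Choose $a_{vj}$, $j<i_v$, so that $u_{v,i_v}$ has the same coefficients of $x_1,\dots,x_{i_v}$ as $e_v$.
2. Choose $b\le-G$ so that $b+u_{vj}\le-G$ on $X$, for all $v$ and all $j<i_v$.
3. Choose $a_{v,i_v}$ so that $b+u_{v,i_v}=e_v$. This is possible because $x_0\neq0$.
4. For $j>i_v$ in turn, take $a_{vj}$ to be a negative multiple of $x_0$ so large that $u_{vj}\le0$ on $X$.

The drive now equals $e_v$ in window $v$. Elsewhere it is at most $-G$, except on the *shoulders*, the parts of bin $i_v$ outside window $v$ where $\chi_v>0$. It is bounded above by a constant $u_{\max}\geq G$ that does not depend on the $\chi_v$.

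*Post-spike filter.* Take a smooth $h\le0$ that equals $-(u_{\max}+G)$ on $[0,\delta]$ and on each $I_{v'v}$ for which $v'$ vetoes $v$, and that vanishes on the other $I_{v'v}$.

Use the Poisson construction of proposition 1, and exclude three events: some point lies below height $f(-G)$; some window has no point below height $f(G)$; some shoulder has a point below height $f(u_{\max})$. Their total probability is at most

$$
(n+1)f(-G)+M\mathrm e^{-\delta f(G)}+f(u_{\max})\times(\text{total length of the shoulders}).
$$

This is less than $\epsilon$ if we first take $G$ large and then make the shoulders narrow.

Outside these events, spikes occur only in windows, at most once in each, and obey the rules of a run. The selector that fires is the first $r<J$ whose window has a point below $f(e_r)$, or $J$ if there is none. This index has distribution $\pi$. □

### 5.2. Reading the stimulus with one spike

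The next lemma is a decision list of half-spaces (cf. Rivest 1987) that locates a point by the first test it passes. It uses the classical device of removing small slices from a convex set (cf. Namioka and Asplund 1967).

**Lemma 2.** *In a Euclidean space, let $C$ be compact and convex, possibly empty. Let $Q$ be a finite union of pairwise disjoint compact pieces, none meeting $C$. There is a finite list of affine functions $\ell_s$, each assigned to a piece, such that:*

1. *every $\ell_s$ is less than $-1$ on $C$;*
2. *for each $z\in Q$ there is a first index $s(z)$ at which $\ell_s(z)>1$;*
3. *if $z\in Q$, $s\le s(z)$ and $\ell_s(z)\ge-1$, then $\ell_s$ is assigned to the piece containing $z$.*

**Proof.** Put $\Phi(z)=\operatorname{dist}(z,C)^2+\mu|z|^2$, omitting the first term if $C$ is empty. Choose $\mu>0$ so small that $\max_C\Phi<\min_Q\Phi$. Choose $\beta>0$ so that $3\beta$ is less than this gap and $4\beta/\mu$ is less than the squared distance between any two pieces.

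The function $\Phi$ is continuously differentiable. By compactness there are finitely many points $z_s\in Q$ such that each $z\in Q$ has an index $s'$ with

$$
|\Phi(z)-\Phi(z_{s'})|<\beta,\qquad|\nabla\Phi(z_{s'})\cdot(z-z_{s'})|<\beta .
$$

List these points in nonincreasing order of $\Phi$, and assign

$$
\ell_s(z)=2+\beta^{-1}\nabla\Phi(z_s)\cdot(z-z_s)
$$

to the piece containing $z_s$. Then $\ell_{s'}(z)>1$, which proves (2) and shows that $s(z)\le s'$.

Whenever $\ell_s(z)\ge-1$, strong convexity gives

$$
\Phi(z)\ge\Phi(z_s)-3\beta+\mu|z-z_s|^2 .
$$

This is impossible for $z\in C$, which proves (1). If $z\in Q$ and $s\le s(z)$, then also $\Phi(z)<\Phi(z_{s'})+\beta\le\Phi(z_s)+\beta$. Hence $\mu|z-z_s|^2<4\beta$, which proves (3). □

### 5.3. From codes to circuits

From here on, distances between movies or prefixes are taken in the maximum norm, and the distance to the empty set is infinite. A code on $W$ has *margin* $\gamma$ if every firing prefix $p\in W_i$ is at distance at least $\gamma$ from $\operatorname{conv}Z(p_{\le j},i)$, for every $j<i$. Since $W$ is finite, a code with convex silences has some positive margin.

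**Lemma 3.** *Let $c$ have margin $\gamma>0$ on $W$, and let $B\ge\max(\gamma,\operatorname{diam}W)$. Suppose that $\theta\geq 0$, that distinct prefixes of equal length are more than $2\theta$ apart, and that*

$$
2\theta<\gamma(\gamma/2B)^{n-1}.
$$

*Then there is a circuit that, for every $w\in W$, outputs $y^c(w)$ on every movie within distance $\theta$ of $w$.*

**Proof.** Let $A(p)$ be the set of firing proper prefixes of $p$. For a firing $p\in W_i$, put

$$
S(p)=\{q\in W_i:\ c(q)=0,\ A(q)\subseteq A(p)\}.
$$

These are the prefixes that must stay silent in bin $i$ although no earlier spike distinguishes them from $p$ by a veto. We claim that

$$
\operatorname{dist}(p,\operatorname{conv}S(p))\ge\gamma(\gamma/2B)^{|A(p)|}. \tag{3}
$$

If $A(p)$ is empty, then $S(p)=Z(\varnothing,i)$ and (3) is the margin assumption. Otherwise, let $p'$ be the longest member of $A(p)$, and let $j$ be its length. Each $q\in S(p)$ either begins with $p'$, in which case $q\in Z(p',i)$, or has $q_{\le j}\in S(p')$.

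Consider a convex combination of members of $S(p)$ that gives total weight $\alpha$ to the second kind. By induction, applied to the first $j$ frames, its distance from $p$ is at least $\alpha\gamma(\gamma/2B)^{|A(p)|-1}$. This proves (3) if $\alpha\ge\gamma/2B$. For smaller $\alpha$, the combination is within $\alpha B$ of $\operatorname{conv}Z(p',i)$, so its distance from $p$ is at least $\gamma/2$. The claim follows.

*The circuit.* Divide the firing prefixes of length $i$ into *groups* according to the set $A(p)$. Members of a group share the same $S(p)$. For each group, apply lemma 2 with $C$ the closed $\theta$-neighborhood of $\operatorname{conv}S(p)$, and with the closed $\theta$-cubes around the members as pieces. These sets are disjoint, by (3) and the assumptions on $\theta$.

Turn each function assigned to $p$ into $c(p)$ consecutive slots in bin $i$, all carrying the *label* $p$ and numbered as copies $1,\dots,c(p)$. Within a bin, list the groups in nondecreasing order of $|A(p)|$. A slot labeled $q$ vetoes a later slot labeled $p$ in two cases: if $q\notin A(p)\cup\{p\}$, or if $q=p$ and the copy numbers agree.

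*Correctness.* Let $x$ be within $\theta$ of $w\in W$. We show, by induction over the groups, that only slots labeled by prefixes of $w$ fire, and that each firing prefix $q$ of $w$ produces exactly $c(q)$ firings. Consider a group in bin $i$ with common set $A$, and put $q=w_{\le i}$. There are four cases.

- If $A(q)\not\subseteq A$, a slot with a label in $A(q)\setminus A$ has already fired. It vetoes the whole group.
- If $A(q)\subseteq A$ and $c(q)=0$, then $x_{\le i}\in C$. No slot of the group fires, by part (1) of lemma 2.
- If $A(q)\subsetneq A$ and $c(q)>0$, the group of $q$ came earlier. One of its slots has fired and vetoes the present group.
- If $A(q)=A$ and $c(q)>0$, then $q$ belongs to the group, and no earlier group has issued a veto against it. Up to index $s(x_{\le i})$, only slots labeled $q$ can fire, by part (3). Each copy fires at most once because of the veto, and has fired by that index because of part (2). All remaining slots of the group are then vetoed. □

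### 5.4. Proof of sufficiency in theorem 1

Fix $\epsilon>0$. If $X$ is finite, replace the random code, at a cost of $\epsilon$ in total variation, by one with finitely many values. Apply lemma 3 to each value with $\theta=0$, and then apply lemma 1.

Now let $X$ be compact and convex, with more than one point. We will round the movie to a grid, after a random shift that keeps it away from the boundaries of the silent sets.

*Coordinates.* Go through the $nd$ coordinates in temporal order, deleting each one that is, on $X$, an affine function of its predecessors. In the remaining $D$ coordinates $X$ has nonempty interior. Each prefix and its retained coordinates determine one another affinely, so the condition is unchanged. The frames may now have different dimensions, which does not affect lemmas 2 and 3.

*Scales.* Let $\psi$ be a slight contraction of $X$ toward an interior point. By uniform continuity we can choose $\psi$ and $\sigma>0$ so that, for all $x\in X$, every $w$ within $3\sigma$ of $\psi(x)$ lies in $X$ and satisfies $\|P_w-P_x\|_{\rm TV}\le\epsilon$.

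Put $B=\operatorname{diam}X$, and choose $0<\gamma\le B$ with $2n^2D\gamma/\sigma\le\epsilon$. Choose a mesh $\rho=\sigma/L$, with $L$ an integer, such that $\rho<\gamma(\gamma/2B)^{n-1}$. Finally, take an integer $r\ge D/\epsilon$, and put

$$
W=X\cap\rho\mathbb Z^D,\qquad\theta=\frac\rho2-\frac{\rho}{2r}.
$$

*Random rounding.* Draw three independent objects: the code $c$ on $W$ supplied by the condition; a vector $\xi$ uniform on $\rho\{-L,\dots,L\}^D$; and $\zeta=(a\rho/r)(1,\dots,1)$, with $a$ uniform on $\{0,\dots,r-1\}$. Given $x$, set

$$
\tilde x=\psi(x)+\zeta+\xi,\qquad w=\operatorname{round}(\psi(x)+\zeta)+\xi,
$$

where rounding is to the nearest point of $\rho\mathbb Z^D$, with ties broken in a fixed way.

The movie $w$ is within $3\sigma$ of $\psi(x)$ and is independent of $c$. Hence the distribution of $y^c(w)$ is within $\epsilon$ of $P_x$. In each coordinate, $\tilde x$ and $w$ differ by more than $\theta$ for at most one value of $a$. So $\tilde x$ is within $\theta$ of $w$, except with probability at most $D/r\le\epsilon$.

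*The margin.* Call a movie in $W$ *bad* for $c$ if it has a firing prefix $p$, of some length $i$, at distance less than $\gamma$ from $\operatorname{conv}Z(p_{\le j},i)$ for some $j<i$.

To bound the probability that $w$ is bad, fix $j<i$ and condition on $c$, $\zeta$ and $w_{\le j}$. Frames $j+1,\dots,i$ of $w$ are then uniform on a lattice cube with $2L+1$ points per side, and the silent hull is a fixed convex set $K$ in these coordinates. Because $c$ has convex silences, a firing prefix lies outside $K$. We must therefore count the lattice points that lie within $\gamma$ of $K$ but not in $K$.

Form this neighborhood by adding segments $[-\gamma,\gamma]$ to $K$, one coordinate direction at a time. Each addition gains at most $2(\gamma/\rho+1)\le4\gamma/\rho$ lattice points on any line in that direction. The fraction of the cube gained in all is thus at most

$$
\frac{4D\gamma}{\rho(2L+1)}\le\frac{2D\gamma}{\sigma}.
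$$

There are at most $n^2$ pairs $(j,i)$, so $w$ is bad with probability at most $\epsilon$.

*Conclusion.* Delete the bad movies from $W$. This can only shrink the silent sets, so $c$ has margin $\gamma$ on what remains, and lemma 3 supplies a circuit. Compose its affine functions with the map $x\mapsto\tilde x$, which acts on each coordinate separately. We obtain a random circuit, depending on $(c,\xi,\zeta)$ but not on $x$, that outputs $y^c(w)$ on $x$ with probability at least $1-2\epsilon$.

Reducing to finitely many codes costs another $\epsilon$, as does lemma 1. The resulting model is within $5\epsilon$ of $P_x$ for every $x\in X$. □

## 6. Extension to coupled populations

Suppose now that $m$ cells are recorded. Each has an intensity of the form (1), with its own offset and stimulus filter and with a history filter from every cell. A code now assigns a vector of $m$ counts to each prefix, and a prefix is silent when this vector is zero.

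**Theorem 2.** *With these definitions, theorem 1 holds for every $m$. All the history and coupling filters may be taken equal to one smooth function $h\le0$.*

**Proof.** In proposition 1, use an independent set of Poisson points for each cell. The joint silent set is again an intersection of convex sets. In lemma 3, give the label $p$ as many copies as there are spikes in $c(p)$, and distribute the copies among the cells as $c(p)$ prescribes. In lemma 1, give the selectors to the first cell, let each cell receive the drive $e_v$ only in its own windows, and use the same $h$ for every pair of cells. Section 5.4 is unchanged. □

Only the silences of the whole population are constrained. If some cell fires in every bin, all the sets $Z(p,i)$ are empty. A single observed cell with one unobserved partner can therefore approximate every causal encoder on a finite $X$, and every continuous causal encoder on a compact convex $X$.

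## 7. Discussion

For cued trials with unrestricted filters, we have identified exactly which binned responses the cascade model can approximate. The answer is the same for one filter with a convex, log-concave nonlinearity as for the whole class of quasiconvex models in proposition 1. At this level of description, the restrictions that make the log-likelihood concave cost nothing relative to that much larger class.

The result also indicates which experiments can reject the model class as a whole. Counts recorded under binary white noise cannot do so, although they can of course reject a particular choice of basis functions. Stimuli lying between other stimuli are needed. Three intensities of one pattern already give the test (2), which involves no fitted parameters and no assumption on $f$ beyond monotonicity.

Decoding is affected in a similar way. Paninski (2004) showed that, under his condition, the likelihood of an exactly timed spike train is log-concave in the stimulus. Binning can remove this property entirely. For flashed stimuli from a compact convex set, let the target fire two spikes in bin 1 with probability $g(z)$, and one otherwise. Its silent sets are trivial, so the likelihood of the response "two spikes" can uniformly approximate any continuous $g$ with values in $[0,1]$.

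Three limitations should be kept in mind. First, the construction uses large filters with structure finer than a bin. With $M$ slots, windows of width of order $M^{-2}$ suffice, by the Sidon sets of Erdős and Turán (1941), but $M$ may be very large. We do not propose this as a biological mechanism, nor claim that maximum likelihood applied to exact spike times would find these filters. Second, the cue supplies both a clock and one unscored spike that stores the random choice of code. Scoring the cue would add constraints, since for convex $f$ the probability of a completely silent trial is log-concave in the movie. Third, the trials are finite and the filters may be as long as a trial. The necessity of the silence condition survives any restriction on the filters; how much of its sufficiency survives a limit on their bandwidth remains open.
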